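\documentclass[12pt]{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\LB}{\mathrm{LB}^{\omega}}
\newcommand{\UB}{\mathrm{UB}^{\omega}}
\newcommand{\TRI}{\mathrm{TRI}^{\omega}}

\title{When the Harper Identity and Rational Closure Extend to Arbitrary Sequences of Revisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract} Booth and Chandler extended the Harper Identity by combining the prior plausibility ordering with the ordering that follows revision by $\neg A$. This determines how an agent who has contracted by $A$ responds to one further revision. We ask when entire belief states can be combined, so that after \emph{every} finite sequence of further revisions the agent's belief set is that of one of the two source states, or the intersection of the two. We work in a finite propositional language with at least three atoms. We assume the AGM postulates and the Darwiche--Pearl postulates C3 and C4, and allow any selection from C1, C2, Independence and Recalcitrance. We prove that such a contraction always exists if and only if the selection omits C1, omits C2, or includes Recalcitrance. The same condition is necessary and sufficient for every satisfiable set of right-nested conditionals to have a \emph{rational closure}, in a sense that extends Lehmann and Magidor's and fixes no revision operator in advance. When the condition holds, this closure gives a canonical contraction operator on belief states, and a variant that also satisfies the postulates of Chopra \emph{et al} and a Levi Identity between states. For the postulates C1, C3 and C4 alone, we axiomatise entailment between nested conditionals and decide membership in the closure of a finite set in polynomial time with a satisfiability oracle.
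\end{quote}

\section{Introduction}

In the AGM theory of belief change \cite{agm}, the Harper Identity \cite{harper} defines contraction from revision. To give up $A$ is to keep what is common to one's present beliefs and the beliefs one would have on learning $\neg A$. Booth and Chandler \cite{bc16} showed that the identity cannot be applied unchanged to conditional beliefs. They replaced it by lower and upper bounds, which they met by combining plausibility orderings with \emph{TeamQueue} combinators. They later identified the synchronous combinator with the rational closure of an intersection of conditional belief sets \cite{bc19}, and extended the method to any finite number of orderings \cite{cb25}.

All of these constructions return an ordering, and an ordering settles only the next change of belief. To go further one needs a whole belief state. One could identify states with orderings, but there are good arguments against doing so \cite{bc17}, and nothing then ensures that the bounds continue to hold. So the original problem remains: given an agent's policy for iterated revision, what \emph{state} should she be in after a contraction?

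There is a matching problem in default reasoning. Rational closure \cite{lm,pearl} selects the most cautious ordering that satisfies a set of conditionals. Information about iterated revision comes as right-nested conditionals, such as `after learning $B_1$ and then $B_2$, the agent would believe $E$'. Existing methods for reasoning from such information fix a revision mechanism and work back to its initial data \cite{boutilier,bn,liberatore}. Is there a most cautious \emph{policy} that fits the information, if one assumes only the postulates?

We solve both problems for finite languages and for the usual sets of postulates. We first show that, if the first two Darwiche--Pearl postulates C1 and C2 are both retained, the lower bound fails for natural, restrained and ranking-based revision, however contraction is defined (Section 3). We then assume C3 and C4 and prove that, once either C1 or C2 is dropped, every TeamQueue combination of two orderings extends to a combination of the underlying states (Section 4). From this we obtain a rational closure for nested conditionals (Section 5), and from the closure we obtain Harper and Levi Identities for states (Section 6). For the postulates C1, C3 and C4 we add an axiomatisation and an algorithm (Section 7). We close with some open questions. The proofs are collected in the appendix.

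\section{Preliminaries}

Let $L$ be a propositional language with finitely many atoms, and $W$ its set of worlds. We identify a sentence with its set of models, so that $x\in B$ means that $B$ is true at $x$. Revision inputs are always consistent, and contraction inputs are never tautologies.

We write a total preorder (\emph{tpo}) $\preceq$ on $W$ as the list $\langle T_1,\dots,T_n\rangle$ of its levels, most plausible first. The worlds in $T_k$ have \emph{rank} $k$, and $S_k=T_k\cup\dots\cup T_n$ is the $k$th \emph{remainder}. One tpo is \emph{at least as flat} as another if it gives no world a greater rank. This relation is a partial order.

Under the AGM postulates, a belief state $\Psi$ has a tpo $\preceq_\Psi$ such that the belief sets $[\Psi]$ and $[\Psi*B]$ have the models $\min(\preceq_\Psi,W)$ and $\min(\preceq_\Psi,B)$ respectively \cite{km,dp}. Accordingly, a \emph{transition} is a triple $(\preceq,B,\preceq')$ with $\min(\preceq',W)=\min(\preceq,B)$. We consider six postulates on transitions:
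\begin{tabbing}
XXXXXX\=\kill
(C1)\> If $x,y\in B$, then $x\preceq' y$ iff $x\preceq y$\\[0.1cm]
(C2)\> If $x,y\notin B$, then $x\preceq' y$ iff $x\preceq y$\\[0.1cm]
(C3)\> If $x\in B$, $y\notin B$ and $x\prec y$, then $x\prec' y$\\[0.1cm]
(C4)\> If $x\in B$, $y\notin B$ and $x\preceq y$, then $x\preceq' y$\\[0.1cm]
(P)\> If $x\in B$, $y\notin B$ and $x\preceq y$, then $x\prec' y$\\[0.1cm]
(R)\> If $x\in B$ and $y\notin B$, then $x\prec' y$
\end{tabbing}
The first four are Darwiche and Pearl's \cite{dp}. P is Independence \cite{bm,jt}, and R is Recalcitrance \cite{npp}.

\emph{Lexicographic} revision is determined by C1, C2 and R, and satisfies all six. \emph{Natural} revision \cite{boutilier} moves $\min(\preceq,B)$ to the front and changes nothing else. \emph{Restrained} revision \cite{bm} also breaks the remaining ties in favour of $B$, and satisfies C1--C4 and P. Darwiche and Pearl's \emph{ranking operator} acts on functions $\kappa:W\to\mathbb N$. It subtracts $\min_{x\in B}\kappa(x)$ inside $B$ and adds $1$ outside.

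We use $\sigma,\tau$ for finite, possibly empty, sequences of inputs, and $\Psi*\sigma$ for the result of revising by the members of $\sigma$ in turn. We assume nothing about the internal structure of states, and distinguish them only by their behaviour under revision.

\begin{definition}
A \emph{state} $\Psi$ assigns a tpo $\preceq_{\Psi*\sigma}$ to every sequence $\sigma$, in such a way that each $(\preceq_{\Psi*\sigma},B,\preceq_{\Psi*\sigma*B})$ is a transition. It is a \emph{$\Pi$-state} if all these transitions satisfy the set of postulates $\Pi$. The state $\Psi*B$ assigns to $\sigma$ the tpo that $\Psi$ assigns to $\langle B,\sigma\rangle$.
\end{definition}

Any AGM revision operator that treats equivalent inputs alike gives rise to states in this sense, whether it acts on tpos, ranking functions or histories. Every tpo is the initial ordering of some $\Pi$-state, since one can continue lexicographically.

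Finally, call $\preceq$ a \emph{combination} of $\preceq_1$ and $\preceq_2$ if, for every nonempty $S\subseteq W$, the set $\min(\preceq,S)$ is $\min(\preceq_1,S)$, $\min(\preceq_2,S)$ or their union. These are the TeamQueue combinations of \cite{bc16}, except that, as in \cite{cb25}, we do not require the union when $S=W$. The \emph{synchronous} combination, STQ, has the levels $T_k=\min(\preceq_1,S_k)\cup\min(\preceq_2,S_k)$. One can picture the two tpos as queues, both of which are served at every step.

\section{A triviality result}

We want a state $\Psi\div A$ that satisfies the Harper Identity:
\begin{tabbing}
XXXXXX\=\kill
(HI)\> $[\Psi\div A]=[\Psi]\cap[\Psi*\neg A]$
\end{tabbing}
The thought behind HI is that the agent suspends judgment between $\Psi$ and $\Psi*\neg A$. If some evidence would lead both of these states to believe a sentence, or both not to believe it, then she should follow them. Booth and Chandler impose this for a single piece of evidence, but the reason applies equally to several. So we ask, for all $\sigma$:
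\begin{tabbing}
XXXXXX\=\kill
($\LB$)\> $[\Psi*\sigma]\cap[\Psi*\neg A*\sigma]\subseteq[(\Psi\div A)*\sigma]$\\[0.1cm]
($\UB$)\> $[(\Psi\div A)*\sigma]\subseteq[\Psi*\sigma]\cup[\Psi*\neg A*\sigma]$
\end{tabbing}
Both bounds follow from the corresponding extension of their trifurcation property:
\begin{tabbing}
XXXXXX\=\kill
($\TRI$)\> $[(\Psi\div A)*\sigma]$ is $[\Psi*\sigma]$, $[\Psi*\neg A*\sigma]$ or their intersection
\end{tabbing}
For three standard operators, even the lower bound conflicts with the Darwiche--Pearl postulates.

\begin{proposition}\label{standard}
Let $L$ have at least three atoms. For each of natural revision, restrained revision and the ranking operator, there are a state $\Psi$ generated by that operator and a sentence $A$ such that no $\{\mathrm{C1},\mathrm{C2}\}$-state $\Psi\div A$ satisfies HI and $\LB$. Sequences of length three suffice for the first two operators, and of length four for the third.
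\end{proposition}

Here the contracted state is free to revise by a different operator from $\Psi$. Nor does it help much to add further postulates on transitions, if lexicographic revision satisfies them.

\begin{theorem}\label{rigid}
Let $\mathcal R$ be a set of transitions that satisfy C1--C4, and let it include all lexicographic transitions. Suppose that, for every state $\Psi$ whose transitions lie in $\mathcal R$ and every $A$, some $\{\mathrm{C1},\mathrm{C2}\}$-state $\Psi\div A$ satisfies HI and $\LB$. If $(\preceq,B,\preceq')\in\mathcal R$, $x\in B$, $z\notin B$ and $z\prec' x$, then $x$ is $\preceq$-maximal in $B$ or $z$ is $\preceq$-minimal in $\neg B$.
\end{theorem}

So, outside these two extreme levels, no world that contradicts the input may remain strictly more plausible than a world that satisfies it.

\section{Combinators: from orderings to states}

The proofs of these results use both C1 and C2. We now show that giving up either one is enough. From here on, $\Pi$ is a subset of the six postulates that \emph{contains C3 and C4}.

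\begin{definition}
$\Pi$ is \emph{tame} if it omits C1, omits C2, or contains R.
\end{definition}

The main example is $\Pi_0=\{\mathrm{C1},\mathrm{C3},\mathrm{C4}\}$, since C2 has long been disputed on other grounds \cite{lehmann,stalnaker}. One may also add P to $\Pi_0$. Note that every state satisfying all of C1--C4 is a $\Pi_0$-state.

Suppose that $\preceq$ is a combination of $\preceq_1$ and $\preceq_2$, and that revision by $B$ takes these two tpos to $\preceq_1'$ and $\preceq_2'$. We need a combination $\preceq'$ of $\preceq_1'$ and $\preceq_2'$ that is also a permissible revision of $\preceq$.

Given $\preceq$ and $B$, the postulates in $\Pi$ amount to a list of \emph{demands} on $\preceq'$. A strict demand $(u,v)$ requires $u\prec' v$, and a weak demand $(u,v)$ requires $u\preceq' v$. Call $T\subseteq S$ \emph{free in $S$} if every demand $(u,v)$ with $u\in S$ and $v\in T$ is weak and has $u\in T$. A free set can serve as the next level when $S$ is the remainder. Unions of free sets are free.

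\begin{definition}
The \emph{constrained queue} builds $\preceq'$ as follows. Its first level is $\min(\preceq,B)$. Given a nonempty remainder $S$, the next level is the largest of
\[
\min(\preceq_1',S),\qquad \min(\preceq_2',S),\qquad \min(\preceq_1',S)\cup\min(\preceq_2',S)
\]
that is free in $S$.
\end{definition}

In other words, we serve both queues when the postulates allow it, and otherwise we serve the one that they allow. For tame postulates the process is never blocked.

\begin{proposition}\label{step}
Let $\Pi$ be tame, let $(\preceq_i,B,\preceq_i')$ be transitions satisfying $\Pi$ for $i=1,2$, and let $\preceq$ be a combination of $\preceq_1$ and $\preceq_2$. Then the constrained queue is well defined. Its output is the flattest combination $\preceq'$ of $\preceq_1'$ and $\preceq_2'$ for which $(\preceq,B,\preceq')$ is a transition satisfying $\Pi$.
\end{proposition}

The output is again a combination, so the step can be repeated indefinitely.

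\begin{theorem}\label{lift}
Let $\Pi$ be tame, let $\Psi_1,\Psi_2$ be $\Pi$-states, and let $\preceq$ be any combination of $\preceq_{\Psi_1}$ and $\preceq_{\Psi_2}$. There is a $\Pi$-state $\Theta$ with initial ordering $\preceq$ such that, for all $\sigma$, the set $[\Theta*\sigma]$ is $[\Psi_1*\sigma]$, $[\Psi_2*\sigma]$ or their intersection.
\end{theorem}

\begin{example}\label{five}
Take $\Pi=\Pi_0$ and five worlds $x,x',y,y',t$. Let $\Psi_1$ and $\Psi_2$ revise naturally, start $\Theta$ from STQ, and revise by $C=\{x,x',t\}$ and then by $B=\{y,y',t\}$. Writing the members of each level side by side, we get:
\[
\begin{array}{l|lll}
 & \Psi_1 & \Psi_2 & \Theta\\ \hline
\mbox{initially} & \langle x,\,y,\,x'y't\rangle & \langle x'y't,\,x,\,y\rangle & \langle xx'y't,\,y\rangle\\
\mbox{after } C & \langle x,\,y,\,x'y't\rangle & \langle x't,\,y',\,x,\,y\rangle & \langle xx't,\,yy'\rangle\\
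\mbox{after } C,B & \langle y,\,x,\,x'y't\rangle & \langle t,\,x',\,y',\,x,\,y\rangle & \langle t,\,x',\,yy',\,x\rangle
\end{array}
\]
In the last row the first queue must wait at the second step, because C1 keeps $y$ level with $y'$. The tie between the $\neg B$-worlds $x$ and $x'$ is broken, contrary to C2. The two worlds owed their plausibility to different sources, and the evidence has affected those sources differently.
\end{example}

\section{Rational Closure via TeamQueue Combination}

A \emph{nested conditional} $\sigma>E$ is true of $\Psi$ if $E\in[\Psi*\sigma]$. It will be useful to allow slightly more general statements.

\begin{definition}
A \emph{clause} is a triple $(\sigma,D,E)$. It is true of $\Psi$ if $D\in[\Psi*\sigma]$ implies $E\in[\Psi*\sigma]$. We write $\Th(\Psi)$ for the set of clauses true of $\Psi$. A \emph{$\Pi$-model} of a set $\Gamma$ of clauses is a $\Pi$-state $\Psi$ with $\Gamma\subseteq\Th(\Psi)$.
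\end{definition}

Taking $D=\top$ gives the nested conditionals, and taking $E=\bot$ gives their negations. So clauses can record both beliefs and non-beliefs, along any number of actual or hypothetical sequences of inputs.

Ordinary rational closure makes each world as plausible as the information allows. We do the same at every stage, giving priority to the earlier stages.

\begin{definition}
A $\Pi$-model $\Theta$ of $\Gamma$ is a \emph{rational closure} of $\Gamma$ if the following holds for every $\Pi$-model $\Phi$ of $\Gamma$ and every $\sigma$. If $\Phi$ and $\Theta$ assign the same tpo to each proper initial segment of $\sigma$, then $\preceq_{\Theta*\sigma}$ is at least as flat as $\preceq_{\Phi*\sigma}$.
\end{definition}

\begin{theorem}\label{closure}
If $\Pi$ is tame, then every set $\Gamma$ of clauses that has a $\Pi$-model has a unique rational closure $\RC_\Pi(\Gamma)$. If $\Pi$ is not tame and $L$ has at least three atoms, then some finite set of nested conditionals has a $\Pi$-model but no rational closure.
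\end{theorem}

When $\Gamma$ consists of unnested conditionals, the initial ordering of its closure is the flattest tpo that satisfies them. This is the ordering that defines the usual rational closure \cite{lm,pearl}; negated unnested conditionals are treated in \cite{bp}. It is also immediate from the definition that the closure is cumulative: adding to $\Gamma$ clauses that are true of $\RC_\Pi(\Gamma)$ leaves the closure unchanged.

\begin{example}
Let $L$ have atoms $p,q$, and let $\Gamma=\{\langle p,q\rangle>\neg p\}$. In any $\Pi_0$-model, revision by $p$ leaves $\bar pq$ strictly before $pq$. By C4, this already holds beforehand. The closure starts from $\langle\{p\bar q,\bar pq,\bar p\bar q\},\{pq\}\rangle$, and revision by $p$ takes it to $\langle\{p\bar q\},\{\bar pq,\bar p\bar q\},\{pq\}\rangle$. So the agent initially believes that $p$ and $q$ are not both true, and believes nothing stronger.
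\end{example}

\section{Iterated Contraction via Rational Closure}

Clauses express exactly what trifurcation preserves.

\begin{proposition}\label{common}
For any states, $\Th(\Psi_1)\cap\Th(\Psi_2)\subseteq\Th(\Theta)$ iff, for all $\sigma$, the set $[\Theta*\sigma]$ is $[\Psi_1*\sigma]$, $[\Psi_2*\sigma]$ or their intersection.
\end{proposition}

For tame $\Pi$, we can therefore state a Harper Identity for states:
\begin{tabbing}
XXXXXX\=\kill
(SHI)\> $\Psi\div A=\RC_\Pi\bigl(\Th(\Psi)\cap\Th(\Psi*\neg A)\bigr)$
\end{tabbing}
The closure exists because $\Psi$ is itself a model of the intersection.

\begin{theorem}\label{harperthm}
If $\Pi$ is tame, then SHI defines an operator on $\Pi$-states that satisfies HI and $\TRI$. The initial ordering of $\Psi\div A$ is the STQ combination of $\preceq_\Psi$ and $\preceq_{\Psi*\neg A}$, and its later orderings are given by the constrained queue. If $\Pi$ is not tame and $L$ has at least three atoms, then no operator on $\Pi$-states satisfies HI and $\LB$.
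\end{theorem}

Thus SHI has the synchronous proposal of \cite{bc16,bc19} as its first step. Although it refers to infinitely many clauses, it requires no lookahead. The agent need only keep the two revised source states and one tpo.

Since the result is again a $\Pi$-state, revisions and contractions can be mixed freely. The belief set after any mixed sequence is the intersection of a nonempty family of sets $[\Psi*\tau]$, where each $\tau$ is obtained by deleting some of the contractions and replacing the others by revisions by the negated input. To see this, apply $\TRI$ to the last contraction and use induction.

The closure also lets us impose further requirements on contraction, provided that they are expressed by clauses and are jointly satisfiable. Consider the postulates of Chopra \emph{et al} \cite{chopra}:
\begin{tabbing}
XXXXXX\=\kill
(C$\div$1)\> If $B$ entails $\neg A$, then $[(\Psi\div A)*B]=[\Psi*B]$\\[0.1cm]
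(C$\div$2)\> If $B$ entails $A$, then $[(\Psi\div A)*B]=[\Psi*B]$\\[0.1cm]
(C$\div$3)\> If $\neg A\in[\Psi*B]$, then $\neg A\in[(\Psi\div A)*B]$\\[0.1cm]
(C$\div$4)\> If $A\notin[\Psi*B]$, then $A\notin[(\Psi\div A)*B]$
\end{tabbing}
Consider also the following identities between states:
\begin{tabbing}
XXXXXX\=\kill
(SLI)\> $(\Psi\div A)*\neg A=\Psi*\neg A$\\[0.1cm]
(SRE)\> $(\Psi\div A)*A=\Psi*A$, for consistent $A$
\end{tabbing}
SLI is a Levi Identity, whose counterpart for orderings is studied in \cite{nayak06,cb19}. SRE is a form of recovery. Together they say that a contraction leaves no trace if the next input is $A$ or $\neg A$.

\begin{theorem}\label{levi}
Let $\Pi$ be tame. For each $\Pi$-state $\Psi$ and each $A$, the requirements $\TRI$, C$\div$1--C$\div$4, SLI and SRE on $\Psi\div A$ are expressed by a set of clauses that has a $\Pi$-model. Taking its rational closure defines an operator on $\Pi$-states that satisfies all these requirements and HI.
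\end{theorem}

On the left of SLI, the input $\neg A$ is consistent with the agent's beliefs, so that step is an expansion. Iterated revision can therefore be recovered from this contraction operator together with iterated expansion. This is compatible with the argument of Konieczny and Pino P\'erez \cite{kp} against recovering it from contraction alone.

\section{The Logic of C1, C3 and C4}

For $\Pi_0$ we can supply two further parts of Lehmann and Magidor's theory. The first is an account of what holds in all models. Let $K$ assign a consistent, deductively closed set to every sequence. Consider the following rules, wherever the displayed inputs are consistent:
\begin{tabbing}
XXXXXX\=\kill
(H1)\> $A\in K(\sigma,A)$, and $K(\sigma,\top)=K(\sigma)$\\[0.1cm]
(H2)\> $K(\sigma,A\wedge B)\subseteq\Cn(K(\sigma,A)\cup\{B\})$\\[0.1cm]
(H3)\> If $B\in K(\sigma,A)$, then $K(\sigma,A)\subseteq K(\sigma,A\wedge B)$\\[0.1cm]
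(H4)\> $K(\sigma,B,A)\subseteq\Cn(K(\sigma,A)\cup\{B\})$\\[0.1cm]
(H5)\> If $B\in K(\sigma,A)$, then $K(\sigma,A)\subseteq K(\sigma,B,A)$
\end{tabbing}
H1--H3 impose preferential logic \cite{klm} after each $\sigma$. H4 and H5 repeat H2 and H3 with a succession of inputs in place of a conjunction. Iterated counterparts of AGM postulates are discussed in \cite{bc18}.

\begin{theorem}\label{complete}
$K$ satisfies H1--H5 iff there is a nonempty family $\mathcal F$ of $\Pi_0$-states such that $K(\sigma)=\bigcap_{\Phi\in\mathcal F}[\Phi*\sigma]$ for all $\sigma$.
\end{theorem}

So if a set of nested conditionals has a $\Pi_0$-model, the nested conditionals true in all its $\Pi_0$-models are exactly those derivable from it by H1--H5 and classical logic. The theorem also identifies what survives if one replaces the closure in SHI by plain intersection of belief sets: the result still obeys H1--H5, although it need not be a state.

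The second part is an algorithm. There are exponentially many worlds, and a clause about a late stage can constrain all the earlier ones. Even so, polynomially many satisfiability tests suffice, as they do for unnested conditionals.

\begin{theorem}\label{algorithm}
Let a finite set $\Gamma$ of clauses, a sequence $\sigma$ and a sentence $E$ be given by formulas, and let $L$ be generated by their atoms. With an oracle for propositional satisfiability, one can decide in polynomial time whether $\Gamma$ has a $\Pi_0$-model and, if so, whether $E\in[\RC_{\Pi_0}(\Gamma)*\sigma]$.
\end{theorem}

\section{Conclusions}

Over a finite language with at least three atoms, and among the sets of postulates considered here, the Harper Identity (in its trifurcation form) and rational closure extend to arbitrary sequences of revisions in exactly the same cases. One must give up C1, give up C2, or revise lexicographically. For someone who accepts C1 and the reasoning behind HI, and who wishes to allow natural, restrained or ranking-based revision, this is an argument against C2.

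Several questions remain. We have not determined whether the two exceptional levels in Theorem \ref{rigid} can be removed. Theorems \ref{complete} and \ref{algorithm} cover only $\Pi_0$, and it would be useful to have versions that include P. Our constructions also rely on the finiteness of $W$. Finally, where $\Gamma$ is silent, the closure flattens each new ordering as far as the postulates permit. One might look for a second closure that prefers to change the previous ordering as little as possible.

\section*{Appendix}

We begin with three lemmas. The second is known \cite{bc16,cb25}, and we include its short proof. Building an order by removing free sets is familiar from System Z \cite{pearl} and from temporal constraint satisfaction \cite{bk}.

\begin{lemma}\label{flat}
Let $\preceq$ have levels $T_k$ and remainders $S_k$. If $\min(\preceq'',S_k)\subseteq T_k$ for all $k$, then $\preceq$ is at least as flat as $\preceq''$.
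\end{lemma}
\begin{proof}
By induction on $k$, every world of $\preceq''$-rank at most $k$ has $\preceq$-rank at most $k$. Indeed, a world of $\preceq''$-rank $k$ that is still in $S_k$ is $\preceq''$-minimal there by the inductive hypothesis, and so lies in $T_k$.
\end{proof}

\begin{lemma}\label{witness}
The following are equivalent: (a) $\preceq$ is a combination of $\preceq_1$ and $\preceq_2$; (b) each level $T_k$ of $\preceq$ is $\min(\preceq_1,S_k)$, $\min(\preceq_2,S_k)$ or their union; (c) each world $m$ has a \emph{witness} $i\in\{1,2\}$ such that, for all $v$, $v\prec_i m$ implies $v\prec m$, and $v\preceq_i m$ implies $v\preceq m$.
\end{lemma}
\begin{proof}
Clearly (a) implies (b). Given (b) and $m\in T_k$, choose $i$ with $m\in\min(\preceq_i,S_k)\subseteq T_k$. If $v\prec_i m$, then $v\notin S_k$. If $v\preceq_i m$, then $v\notin S_k$ or $v\in T_k$. So $i$ is a witness. Given (c), each $m\in\min(\preceq,S)$ with witness $i$ satisfies $m\in\min(\preceq_i,S)\subseteq\min(\preceq,S)$, which gives (a).
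\end{proof}

It follows that a combination preserves every strict or weak comparison on which $\preceq_1$ and $\preceq_2$ agree. It also follows that STQ is the flattest combination. In particular, it is at least as flat as $\preceq_1$ and $\preceq_2$.

\begin{lemma}\label{obstruction}
Let $S=\{x,x',y,y'\}$ consist of four worlds, with $x$ minimal in $\preceq_\Psi$ and $y'$ minimal in $\preceq_{\Psi*\neg A}$. Suppose that each member of $\tau$ contains both or neither of $x,x'$, and both or neither of $y,y'$. Suppose also that
\[
\min(\preceq_{\Psi*\tau},S)=\{y\},\qquad \min(\preceq_{\Psi*\neg A*\tau},S)=\{x'\}.
\]
Then no $\{\mathrm{C1},\mathrm{C2}\}$-state $\Psi\div A$ satisfies both HI and the instance of $\LB$ for $\langle\tau,S\rangle$.
\end{lemma}
\begin{proof}
Let $\Theta$ be such a state. By HI, $x$ and $y'$ are minimal in $\preceq_\Theta$, so $x\preceq_\Theta x'$ and $y'\preceq_\Theta y$. By C1 and C2, both comparisons persist along $\tau$. Hence $\min(\preceq_{\Theta*\tau},S)$ contains $x$ or $y'$. But $\LB$ makes this set a subset of $\{y,x'\}$.
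\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{standard}]
Choose five worlds $x,x',y,y',t$. Let $\preceq_\Psi$ begin with the levels $\{x\}$, $\{y\}$, $\{x',y',t\}$, and put the other worlds in a last level. Set $\neg A=\{x',y',t\}$, $C=\{x,x',t\}$ and $B=\{y,y',t\}$. The other worlds lie in none of these inputs and do not affect how the five are ordered.

For natural revision, $\Psi$ and $\Psi*\neg A$ behave as $\Psi_1$ and $\Psi_2$ do in Example \ref{five}. So Lemma \ref{obstruction} applies with $\tau=\langle C,B\rangle$.

For restrained revision, the column for $\Psi_2$ is unchanged. The ordering of $\Psi*C$ is $\langle x,\,y,\,x't,\,y'\rangle$, so $y$ is again the only minimal world of $\Psi*C*B$, and the lemma applies.

For the ranking operator, give $(x,y,x',y',t)$ the values $(0,1,4,4,4)$ and take $\tau=\langle C,C,B\rangle$. The values in $\Psi*\tau$ are $(1,0,5,3,1)$. Those in $\Psi*\neg A$ are $(1,2,0,0,0)$, and those in $\Psi*\neg A*\tau$ are $(2,4,1,2,0)$. The lemma applies once more.
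\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{rigid}]
Suppose that the conclusion fails, and write $y'$ for $z$. There are $x'\in B$ and $y\notin B$ with $x\prec x'$ and $y\prec y'$. By C4, $y'\prec x$. By C1 and C2, $y\prec' y'\prec' x\prec' x'$.

Let $C=\{v\mid v\prec x\}$, which contains $y,y'$ and neither of $x,x'$. Obtain $\preceq_0$ from $\preceq$ by moving the level of $x$ to the front. Then $x\prec_0 y\prec_0 y'\prec_0 x'$, and lexicographic revision of $\preceq_0$ by $C$ gives $\preceq$. Let $\Psi$ start from $\preceq_0$, use $(\preceq,B,\preceq')$ to pass from $\langle C\rangle$ to $\langle C,B\rangle$, and use lexicographic transitions everywhere else. All its transitions lie in $\mathcal R$.

Put $\neg A=\{x',y'\}$ and $\tau=\langle C,B\rangle$. Then $x$ is minimal in $\preceq_\Psi$, and $y'$ is minimal in $\preceq_{\Psi*\neg A}$. Of the four worlds, $y$ alone comes first in $\Psi*\tau$. The revisions leading to $\Psi*\neg A*\tau$ are all lexicographic, so $x'$ alone comes first there. This contradicts Lemma \ref{obstruction}.
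\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{step}]
Call a pair $(u,v)$ \emph{protected} if $u\in B$ and $v\notin B$, or if $u,v\in B$ and $\mathrm{C1}\in\Pi$, or if $u,v\notin B$ and $\mathrm{C2}\in\Pi$. The demands are as follows. A protected pair is a weak demand if $u\preceq v$, and is strict if $u\prec v$. In addition, for $u\in B$ and $v\notin B$, P makes the demand strict whenever $u\preceq v$, and R imposes a strict demand unconditionally.

Fix a nonempty $S$ and put $N_k=\min(\preceq_k',S)$. We show that one of $N_1$, $N_2$ and $N_1\cup N_2$ is free in $S$. Since $(\preceq_k,B,\preceq_k')$ satisfies $\Pi$, contraposition gives:
\begin{quote}
($\dagger$) Let $(u,v)$ be protected, with $u\in S$ and $v\in N_k$. Then $v\preceq_k u$. Moreover $v\prec_k u$ if $u\notin N_k$, and also if $\mathrm P\in\Pi$, $u\in B$ and $v\notin B$.
\end{quote}

\emph{Case 1: $\Pi$ contains R.} Let $Z=S\cap B$ if this is nonempty, and $Z=S$ otherwise. Then $N_k=\min(\preceq_k',Z)$, and every demand $(u,v)$ with $u\in S$ and $v\in Z$ has $u\in Z$. If pairs within $Z$ are not protected, $N_1$ is free. If they are, then $N_k=\min(\preceq_k,Z)$. So $\min(\preceq,Z)$ is one of our three sets, and it is free.

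\emph{Case 2: $\Pi$ contains neither R nor C2.} Every demand $(u,v)$ now has $u\in B$ and $u\preceq v$. If $S\cap B$ is empty, $N_1$ is free. Otherwise let $M=\min(\preceq,S\cap B)$, and use Lemma \ref{witness} to choose a witness $i(m)$ for each $m\in M$. Note that if $(u,v)$ is a demand, then $(m,v)$ is protected.

Suppose that $m\notin N_{i(m)}$ for some $m\in M$. A demand $(u,v)$ with $u\in S$ and $v\in N_{i(m)}$ would give $v\prec_{i(m)}m$ by ($\dagger$), and hence $v\prec m\preceq u\preceq v$. So there is no such demand, and $N_{i(m)}$ is free.

Otherwise $T=\bigcup_{m\in M}N_{i(m)}$ includes $M$. Take a demand $(u,v)$ with $u\in S$ and $v\in N_{i(m)}$ for some $m\in M$. By ($\dagger$) and the witness property, $v\preceq m\preceq u\preceq v$. So $u\in M\subseteq T$, and $u$ and $v$ are tied. The demand could then be strict only through P, with $v\notin B$. But in that case ($\dagger$) gives $v\prec m$, which is impossible. So $T$ is free.

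\emph{Case 3: $\Pi$ contains C2 but neither R nor C1.} The protected pairs are exactly the pairs $(u,v)$ with $v\notin B$. If some $N_k$ is included in $B$, it is free. Otherwise, applying ($\dagger$) to the worlds $v\in N_k\setminus B$ gives
\[
N_k\setminus B\subseteq\min(\preceq_k,S)\subseteq N_k\qquad(k=1,2),
\]
and shows that $\min(\preceq_k,S)$ is disjoint from $B$ if $\mathrm P\in\Pi$. Write $M=\min(\preceq,S)$ as $\bigcup_{k\in a}\min(\preceq_k,S)$, with $\emptyset\neq a\subseteq\{1,2\}$, and put $T=\bigcup_{k\in a}N_k$. Then $T\setminus B\subseteq M\subseteq T$. A demand $(u,v)$ with $u\in S$ and $v\in T$ has $v\in M$ and $u\preceq v$. So $u\in M\subseteq T$, and $u$ and $v$ are tied. The demand could be strict only through P, with $u\in B$, but under P the set $M$ is disjoint from $B$. So $T$ is free.

These cases cover all tame $\Pi$. Since unions of free sets are free, there is a largest free set among the three, and the constrained queue is well defined.

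The first level $\min(\preceq,B)$ is the union of one or both of the sets $\min(\preceq_k,B)=\min(\preceq_k',W)$. It is free in $W$, since demands $(u,v)$ with $v\in B$ arise only from C1. So the output is a combination, by Lemma \ref{witness}. Each of its levels is free in the corresponding remainder, so it meets all demands.

Finally, let $\preceq''$ be any combination of $\preceq_1'$ and $\preceq_2'$ that gives a transition from $\preceq$ satisfying $\Pi$. It has the same first level. For each later remainder $S$ of the output, $\min(\preceq'',S)$ is one of the three sets and is free in $S$. It is therefore included in the level chosen, and Lemma \ref{flat} applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{lift}]
Start from $\preceq$ and apply Proposition \ref{step} by induction on the length of sequences. We obtain a $\Pi$-state $\Theta$ in which each $\preceq_{\Theta*\sigma}$ is a combination of $\preceq_{\Psi_1*\sigma}$ and $\preceq_{\Psi_2*\sigma}$. Now take $S=W$ in the definition of a combination.
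\end{proof}

We prove Proposition \ref{common} next, since Theorem \ref{closure} uses it.

\begin{proof}[\bf Proof of Proposition \ref{common}]
From right to left: Let $(\sigma,D,E)$ be true of both $\Psi_i$. If $D\in[\Theta*\sigma]$, then each of the one or two belief sets being intersected contains $D$, and hence $E$. So $E\in[\Theta*\sigma]$.

From left to right: Let $D$, $M_1$ and $M_2$ be the sets of models of $[\Theta*\sigma]$, $[\Psi_1*\sigma]$ and $[\Psi_2*\sigma]$. Let $E$ be the union of those $M_i$ that are included in $D$. The clause $(\sigma,D,E)$ is true of both $\Psi_i$, and so of $\Theta$. Hence $D=E$. As $D$ is nonempty, it is $M_1$, $M_2$ or their union.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{closure}]
Two closures agree at every sequence, by induction on its length and the antisymmetry of flatness.

For existence, let $\Pi$ be tame. We choose tpos $\preceq_\sigma$ by induction on length, so that for each $\sigma$ some model of $\Gamma$ agrees with our choices at all initial segments of $\sigma$. Consider the models that agree with our choices at all \emph{proper} initial segments of $\sigma$, and let $X_\sigma$ be the set of tpos that they assign to $\sigma$. This set is nonempty.

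We claim that $X_\sigma$ is closed under STQ. Take two such models $\Phi_1,\Phi_2$. Apply Theorem \ref{lift} to $\Phi_1*\sigma$, $\Phi_2*\sigma$ and the STQ combination of their orderings, obtaining a state $\Lambda$. Define $\Phi$ to agree with $\Phi_1$ at sequences that do not begin with $\sigma$, and put $\Phi*\sigma=\Lambda$.

If $\sigma=\langle\tau,B\rangle$, we must check the transition from $\tau$ to $\sigma$. Both $\preceq_{\Phi_1*\sigma}$ and $\preceq_{\Phi_2*\sigma}$ have first level $\min(\preceq_\tau,B)$ and meet the demands generated by $\preceq_\tau$ and $B$. The same is therefore true of their combination. So $\Phi$ is a $\Pi$-state. Clauses of $\Gamma$ at sequences beginning with $\sigma$ are true of $\Phi$ by Proposition \ref{common}, and the others are unaffected. This proves the claim.

The set $X_\sigma$ is finite, and an STQ combination is at least as flat as its arguments. So $X_\sigma$ has a flattest member, which we take as $\preceq_\sigma$. Along each finite sequence, the resulting assignment agrees with some model of $\Gamma$. Each transition and each clause concerns only one such sequence, so the assignment is a $\Pi$-model of $\Gamma$. By construction, it is a rational closure.

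Now suppose that $\Pi$ is not tame. Then it contains C1 and C2, and restrained revision satisfies it. Take the restrained state $\Psi$ and the sentence $A$ of Proposition \ref{standard}. Let $\Gamma$ be the finite set of nested conditionals $\sigma>E$, with $\sigma$ of length at most three, that are true of both $\Psi$ and $\Psi*\neg A$. A closure of $\Gamma$ would satisfy $\LB$ for these sequences, including the empty one. Its initial ordering would be at least as flat as $\preceq_\Psi$ and $\preceq_{\Psi*\neg A}$, which gives the other half of HI. This contradicts Proposition \ref{standard}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{harperthm}]
Let $\Pi$ be tame. By Proposition \ref{common}, the models of $\Th(\Psi)\cap\Th(\Psi*\neg A)$ are the $\Pi$-states that satisfy $\TRI$. Considering the sequences $\langle\sigma,S\rangle$, we see that these are the $\Pi$-states whose tpo at each $\sigma$ is a combination of $\preceq_{\Psi*\sigma}$ and $\preceq_{\Psi*\neg A*\sigma}$.

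The state built from STQ and the constrained queue is such a model. It is the closure, because STQ is the flattest combination and Proposition \ref{step} gives the flattest choice at each later stage. The first level of STQ gives HI.

For $\Pi$ that is not tame, apply Proposition \ref{standard} to restrained revision.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{levi}]
Proposition \ref{common} expresses $\TRI$ by clauses. For fixed $\Psi$ and $A$, the other requirements prescribe certain beliefs and non-beliefs after certain sequences, so they too are sets of clauses. We construct a model.

Let $F=\min(\preceq_\Psi,W)\cup\min(\preceq_\Psi,\neg A)$, and obtain $\preceq$ from $\preceq_\Psi$ by making $F$ the first level. This is the ordering of natural contraction. It is a combination of $\preceq_\Psi$ and $\preceq_{\Psi*\neg A}$: serve both queues once, and then only the first.

We have $F\setminus A=\min(\preceq_\Psi,\neg A)$, and $F\cap A$ is either empty or $\min(\preceq_\Psi,A)$. So $\preceq$ agrees with $\preceq_\Psi$ within $A$ and within $\neg A$. The $A$-worlds in $F$ were already minimal, so strict and weak comparisons in favour of a $\neg A$-world over an $A$-world are preserved. These facts give C$\div$1--C$\div$4.

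Use Theorem \ref{lift} to extend $\preceq$ to a $\Pi$-state $\Theta$ that satisfies $\TRI$. For each consistent $B\in\{A,\neg A\}$, replace $\Theta*B$ by $\Psi*B$. This preserves $\TRI$ and secures SLI and SRE. It remains to check the triple $(\preceq,B,\preceq_{\Psi*B})$. It is a transition, and it satisfies whichever of C1 and C2 belong to $\Pi$, because $\preceq$ and $\preceq_\Psi$ agree within $B$ and within $\neg B$. Postulate R concerns only the posterior ordering.

For C3, C4 and P, take $u\in B$ and $v\notin B$ with $u\preceq v$. If $u\in F$, then $u\in\min(\preceq_\Psi,B)$, and so $u\prec_{\Psi*B}v$. If $u\notin F$, then $v\notin F$. The two worlds are then ordered as in $\preceq_\Psi$, so $\preceq_{\Psi*B}$ meets the demand on them.

The clauses thus have a model with first level $F$. Their closure has a first level that includes $F$ by flatness, and is included in $F$ by $\TRI$. This is HI.
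\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{complete}]
Let $c_\sigma(S)$ be the nonempty set of models of $K(\sigma,S)$. By H1, $c_\sigma(S)\subseteq S$, and $c_\sigma(W)$ is the set of models of $K(\sigma)$. Fix $\sigma$ and $B$, and write $c=c_\sigma$ and $c'=c_{\langle\sigma,B\rangle}$. Then H1 also gives $c'(W)=c(B)\subseteq B$. The other rules say:
\begin{tabbing}
XXXXXX\=\kill
(H2)\> If $S'\subseteq S$, then $c(S)\cap S'\subseteq c(S')$\\
(H3)\> If $c(S)\subseteq S'\subseteq S$, then $c(S')\subseteq c(S)$\\
(H4)\> $c(S)\cap B\subseteq c'(S)$\\
(H5)\> If $c(S)\subseteq B$, then $c'(S)\subseteq c(S)$
\end{tabbing}

Soundness: The postulates $\Pi_0$ say that, for $u\in B$ and any $v$, $u\preceq v$ implies $u\preceq' v$, and $u\prec v$ implies $u\prec' v$. For a single state, the first implication gives H4 and the second gives H5, while H1--H3 hold in all states. Each rule is preserved when the sets of models are replaced by their unions over a family of states.

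Completeness: Say that $\preceq$ \emph{fits} $\sigma$ if $\min(\preceq,S)\subseteq c_\sigma(S)$ for all nonempty $S$. By H2, it suffices that each level satisfies $T_k\subseteq c_\sigma(S_k)$. We show that a fitting tpo can be extended one step in either direction.

\emph{Forwards.} Let $\preceq$ fit $\sigma$. We build $\preceq'$ fitting $\langle\sigma,B\rangle$ by choosing, for each remainder $S$, a nonempty free subset of $c'(S)$. If $S\cap B$ is empty, take $c'(S)$. Otherwise let $M=\min(\preceq,S\cap B)$, fix $m\in M$, and put $S'=\{v\in S\mid m\preceq v\}$. If $c'(S)\setminus S'$ is nonempty, take it. It is free because its members strictly precede all of $S\cap B$. If it is empty, take the free set $M$, noting that by H4 and H3
\[
M\subseteq\min(\preceq,S')\cap B\subseteq c(S')\cap B\subseteq c'(S')\subseteq c'(S).
\]
For $S=W$ we have $c'(W)\subseteq B\subseteq S'$, so the first level is $\min(\preceq,B)$. Hence $(\preceq,B,\preceq')$ is a transition satisfying $\Pi_0$.

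\emph{Backwards.} Let $\preceq'$ fit $\langle\sigma,B\rangle$. We build $\preceq$ fitting $\sigma$. For a remainder $S$, take $c(S)\setminus B$ as the next level if it is nonempty. Otherwise take $\min(\preceq',S)$, which is included in $c'(S)$ and so, by H5, in $c(S)$. Every $u\in B$ lies in a level of the second kind. So $u\preceq v$ implies $u\preceq' v$, and $u\prec v$ implies $u\prec' v$. Also $\min(\preceq',W)\subseteq c'(W)\subseteq B$, and hence $\min(\preceq',W)=\min(\preceq,B)$. Again we have a transition satisfying $\Pi_0$.

Now, given $\sigma$, take the tpo with levels $T_k=c_\sigma(S_k)$. Extend it backwards to the empty sequence, and then forwards to all remaining sequences. This gives a $\Pi_0$-state $\Phi_\sigma$ with $K(\tau)\subseteq[\Phi_\sigma*\tau]$ for all $\tau$, and with equality at $\tau=\sigma$. The states $\Phi_\sigma$ form the required family.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{algorithm}]
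Let $\mathcal T$ be the tree of initial segments of $\sigma$ and of the sequences in $\Gamma$, with equivalent inputs identified by means of the oracle. An assignment of tpos to $\mathcal T$ whose transitions satisfy $\Pi_0$ extends lexicographically to a $\Pi_0$-state, so we can work on $\mathcal T$.

\emph{Step 1: a single ordering.} Put $V=\mathcal T\times W$. A tpo $\le$ on $V$ induces a tpo on each copy $\{\tau\}\times W$ of $W$. We claim that the $\Pi_0$-assignments are exactly those induced by tpos $\le$ such that, for each $\tau'=\langle\tau,B\rangle$ in $\mathcal T$:
\begin{itemize}
\item[(i)] $(\tau,w)\le(\tau',w)$ for all $w$, and $(\tau',w)\le(\tau,w)$ for $w\in B$;
\item[(ii)] $\min(\le,\{\tau'\}\times W)\subseteq\{\tau'\}\times B$.
\end{itemize}
Condition (i) gives C1, C3 and C4. Together with C1, condition (ii) gives the correct first level.

Conversely, we represent a given assignment by real numbers, starting from the root. Suppose that $\kappa$ represents $\preceq$, and that $(\preceq,B,\preceq')$ satisfies $\Pi_0$. To each level of $\preceq'$ that meets $B$, give the $\kappa$-value $r$ of its $B$-worlds, which is well defined by C1. By C3, no world of this level has a $\kappa$-value above $r$. By C1 and C4, all worlds of earlier levels have $\kappa$-values below $r$. So any run of levels disjoint from $B$ that immediately precedes it can be given increasing values strictly between all those earlier $\kappa$-values and $r$. Give any final run of levels disjoint from $B$ increasing values above all values of $\kappa$. The new values represent $\preceq'$, equal $\kappa$ on $B$, and are nowhere smaller than $\kappa$. This proves the claim.

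\emph{Step 2: the constraints.} We compute the tpos of the closure along $\sigma$, one at a time. Let $V_0$ be the copy of $W$ at the current node. Unless this node is the root, it has a parent $\tau$ whose tpo $\langle L_1,\dots,L_h\rangle$ is already known. We need the flattest tpo on $V_0$ among models that have this tpo at $\tau$. Earlier tpos need not be fixed, since the subtree at the current node can be transferred between any two models that agree at $\tau$.

A \emph{rule} $(U,D,D')$, with $D,D'\subseteq U\subseteq V$, requires that if $\min(\le,U)\subseteq D$ then $\min(\le,U)\subseteq D'$. Each clause of $\Gamma$ is a rule, and so is each instance of (ii). To fix the parent's tpo, we require each \emph{block} $\{\tau\}\times L_j$ to lie within one level. For each $j<h$, we also add the rule with $U=D=\{\tau\}\times(L_j\cup L_{j+1})$ and $D'=\{\tau\}\times L_j$. A \emph{solution} is a tpo on $V$ that satisfies (i), the rules and the block conditions. There are $n\le|\Gamma|+|\mathcal T|+h$ rules, where $h=0$ at the root.

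\emph{Step 3: the procedure.} Given a remainder $S\subseteq V$, call a rule \emph{live} if $U\subseteq S$. Call $F\subseteq S$ \emph{removable} if:
\begin{itemize}
\item[(a)] whenever (i) requires $p\le q$, with $p\in S$ and $q\in F$, we have $p\in F$;
\item[(b)] for each live rule, $F\cap U\subseteq D$ implies $F\cap U\subseteq D'$;
\item[(c)] if $F$ meets a block, it contains all members of that block that lie in $S$.
\end{itemize}
Unions of removable sets are removable. For any solution $\le$, the set $\min(\le,S)$ is removable. Conversely, a succession of nonempty removable sets that exhausts $V$ lists the levels of a solution.

Start with $S=V$. If there is a nonempty removable set disjoint from $V_0$, remove the largest such set (a \emph{minor} step). Otherwise remove the largest removable set (a \emph{major} step). Stop when no nonempty set is removable. By the preceding remarks, this exhausts $V$ iff a solution exists, and it then produces one. At the root, this decides whether $\Gamma$ has a model.

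At a major step that removes $F$, take any solution $\le$. The set $\min(\le,S)$ is removable and nonempty, so it meets $V_0$. Therefore $\min(\le,S\cap V_0)\subseteq F$. By Lemma \ref{flat}, the tpo produced on $V_0$ is the flattest possible.

\emph{Step 4: the running time.} Suppose that removing $F$ leaves all live rules live, and that $F'$ is removable afterwards. Then $F\cup F'$ was removable beforehand. So a major step that leaves all live rules live is the last step, and a minor step that does so is not followed by another minor step. Hence there are $O(n)$ steps, of which at most $n+1$ are major. The number of levels thus grows by at most $|\Gamma|+|\mathcal T|+1$ from a node to its child, and it remains polynomial along $\sigma$.

We represent each subset of $V$ by one Boolean circuit output per node of $\mathcal T$, sharing gates throughout the computation. To find the largest removable subset of $S$ or of $S\setminus V_0$, let $F$ start as that set and repeat the following deletions.
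\begin{itemize}
\item Delete the points $q$ that violate (a). Only $|\mathcal T|$ rounds are needed, since (a) links only points with the same world.
\item For a live rule with $F\cap U\subseteq D$, delete $U\setminus D'$.
\item Delete any block that meets $S\setminus F$.
\end{itemize}
No point of a removable subset is ever deleted, and the final set is removable. Each rule or block needs to be acted on at most once. Each operation adds polynomially many gates, and each inclusion or emptiness test takes at most $|\mathcal T|$ satisfiability queries. The whole computation is therefore polynomial. One last query tests whether the first level at $\sigma$ is included in $E$.
\end{proof}

\end{document}
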